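\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib}
\newtheorem{fact}{Fact}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\osc}{\operatorname{osc}}

\title{Revisiting Pseudo-Label Balanced Sampling:\\
Global Convergence at Rate $2/\pi$ for Any Number of Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balanced sampling with pseudo-labels is used to correct class imbalance when true labels are
unavailable. To support their ImGCL framework, Zeng et al.\ modeled it by a recursion on Gaussian
classes and showed convergence to the balanced Bayes boundary at rate $2/\pi$. Their result is a
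first-order analysis for two classes on the line, and its hypothesis requires the imbalance ratio
to be close to one already. We remove these restrictions with no loss in the constant. For any
number $K$ of equidistant Gaussian classes, in any dimension, at any separation and from any
starting point, every round of the exact recursion multiplies the boundary error by at most $2/\pi$.
Equivalently, one round takes an imbalance ratio $\rho$ to at most $\rho^{2/\pi}$. No smaller
universal constant is possible. We also determine the asymptotic rate exactly and show that it is
$O(\log K/K)$, so that the final phase is much faster when there are many classes. Further results
cover progressive sampling schedules and finite samples.
\end{abstract}

\section{Introduction}
Many learning problems have an imbalanced training set but are evaluated with equal weight on all
classes. Progressively balanced sampling (PBS) addresses this mismatch by moving the sampling
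frequencies of the classes toward uniform during training \citep{kang2020}. In graph contrastive
learning there are no labels to sample by. The ImGCL framework of \citet{zeng2023} therefore
applies PBS to pseudo-labels, which it refreshes as training proceeds.

The theoretical support for this step is Proposition~1 of \citet{zeng2023}. For two Gaussian
classes on the line, it says that the error of the decision boundary shrinks by a factor $2/\pi$ per
round, provided that the error is small enough to linearize. In their model the error is
proportional to the logarithm of the imbalance ratio $\rho$, and their hypothesis includes
$\log\rho\ll1$. Their experiments, in contrast, have up to ten classes and imbalance factors up to
$200$. This gap raises a question:

\emph{Does the balanced sampling recursion converge from severe imbalance and with many classes,
and at what rate?}

Global convergence is known for the EM algorithm on several Gaussian mixture models
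\citep{xu2016,xu2018,balanov2026}. Those results concern a different update, and with three
classes EM can already be exponentially slow in the squared separation \citep{balanov2026}. For the
balanced sampling recursion we know of no earlier global or multi-class guarantee.

In this paper we answer the question for Gaussian classes with equidistant means, a condition that
is automatic for two classes. The difficulty is that each pseudo-class is a truncated mixture of
all $K$ classes and need not be log-concave. We compare the $K$-class problem with three-dimensional
Gaussian problems in which the separation no longer appears. Our contributions are as follows.
\begin{itemize}[leftmargin=12pt]
\item \emph{A global guarantee:} the factor $2/\pi$ holds exactly, from the first round, for every
imbalance ratio, separation, dimension and number of classes (Proposition~\ref{prop:main}).
\item \emph{Sharp rates:} $2/\pi$ is the best universal constant. We give the exact asymptotic
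factor for every $K$ and every separation, and bound it by $2K\log K/(K-1)^2$
(Proposition~\ref{prop:sharp}).
\item \emph{Stability:} convergence persists under a progressive schedule. With finite samples it
holds up to an error that does not depend on the imbalance or the dimension
(Proposition~\ref{prop:stable}).
\end{itemize}

\section{Background}
We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and
$Z,Z_1,Z_2,\dots$ for independent standard normal variables. Related work is discussed further in
Appendix~\ref{app:related}.

\paragraph{Imbalanced Learning.}
There are $K\ge2$ classes with training frequencies $p_1,\dots,p_K>0$. The imbalance ratio is
$\rho=\max_kp_k/\min_kp_k$. The target is the \emph{balanced Bayes classifier}, which is optimal
when all classes have frequency $1/K$. PBS samples class $k$ with probability
$\alpha p_k+(1-\alpha)/K$ and lowers $\alpha$ to zero. Balanced sampling is the case $\alpha=0$.

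\paragraph{The Binary Recursion \citep{zeng2023}.}
Let the classes be $\cN(\mu_1,\sigma^2)$ and $\cN(\mu_2,\sigma^2)$ with $\mu_1<\mu_2$, and put
$\theta^*=(\mu_1+\mu_2)/2$. The proof of Zeng et al.\ assumes that the current threshold
$\hat\theta_t$ is the Bayes threshold for the current class frequencies. It then takes the mean of
a sample balanced over the two pseudo-classes:
\begin{equation}\label{eq:binary}
\frac{p_1}{p_2}=e^{(\mu_2-\mu_1)(\hat\theta_t-\theta^*)/\sigma^2},\qquad
\hat\theta_{t+1}=\frac{\E[X\mid X<\hat\theta_t]+\E[X\mid X>\hat\theta_t]}{2}.
\end{equation}
They obtain the rate $2/\pi$ by expanding Eq.~\ref{eq:binary} to first order, assuming
$|\hat\theta_t-\theta^*|\ll\mu_2-\mu_1$ and $|\hat\theta_t-\theta^*|(\mu_2-\mu_1)\ll\sigma^2$.

\section{Global Convergence of Balanced Sampling}
We first write the recursion for $K$ classes. We then state the convergence guarantee and its
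sharpness, and finally add progressive schedules and sampling noise.

\subsection{Balanced Sampling with $K$ Classes}
\paragraph{Setup.}
Let $X\mid Y=k\sim\cN(\mu_k,\sigma^2I)$ in $\R^n$, with $|\mu_i-\mu_j|=L>0$ for all $i\ne j$. The
means thus form a regular simplex, as in neural collapse \citep{papyan2020}. A general common
covariance is covered by whitening, with distances measured in the Mahalanobis metric. Put
$\theta^*=\frac1K\sum_k\mu_k$. For $\theta\in\R^n$ define a classifier and class frequencies by
\[
f_\theta(x)=\arg\max_k\,\langle\mu_k-\theta^*,x-\theta\rangle,\qquad
p_k(\theta)\propto\exp\!\big(-\langle\mu_k-\theta^*,\theta-\theta^*\rangle/\sigma^2\big).
\]
All decision boundaries of $f_\theta$ pass through $\theta$. Let $P_\theta$ be the mixture with
frequencies $p(\theta)$, and let $\rho(\theta)$ be its imbalance ratio. One round replaces $\theta$ by
the mean of a sample balanced over the pseudo-classes:
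\begin{equation}\label{eq:rec}
\hat\theta_{t+1}=\cM(\hat\theta_t),\qquad
\cM(\theta)=\frac1K\sum_{k=1}^K\E_{P_\theta}\big[X\mid f_\theta(X)=k\big].
\end{equation}
For $K=2$ and $n=1$ this is exactly Eq.~\ref{eq:binary}. We measure the error by the largest
displacement of a pairwise boundary:
\begin{equation}\label{eq:norm}
\|\theta-\theta^*\|=\max_{i\ne j}\frac{|\langle\mu_i-\mu_j,\theta-\theta^*\rangle|}{L}
=\frac{\sigma^2}{L}\log\rho(\theta).
\end{equation}
On the line this is $|\theta-\theta^*|$. In general $\|\cdot\|$ is a seminorm. It is a norm on the span
of the vectors $\mu_k-\theta^*$, which contains $\cM(\theta)-\theta^*$.

\begin{fact}\label{fact:model}
(a) $f_\theta$ is the Bayes classifier of $P_\theta$, and $f_{\theta^*}$ is the balanced Bayes
classifier. Every positive frequency vector equals $p(\theta)$ for some $\theta$.

(b) Resample $X\sim P_{\theta_0}$ with weights proportional to
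$\exp(\langle\theta_0-\theta,X\rangle/\sigma^2)$. Then $X+\theta-\theta_0$ has law $P_\theta$, and its
pseudo-label under $f_\theta$ is $f_{\theta_0}(X)$.
\end{fact}

\paragraph{Interpretation.}
The recursion keeps the modeling assumptions of \citet{zeng2023}: the classes stay Gaussian, the
classifier is Bayes for the current frequencies, and only the position of the boundaries is updated.
Part (b) shows that resampling can realize these assumptions. Given $\sigma$ and the biased Bayes
classifier $f_{\theta_0}$ of the imbalanced data, every later round needs only unlabeled data. We
make no claim about the training of an encoder, or about uniform down-sampling within the
pseudo-classes of a fixed dataset, which leaves their means unchanged.

\subsection{Theoretical Analysis}
Our main result is the following. All proofs are in Appendices~\ref{app:theory}
and~\ref{app:proof}.

\begin{prop}\label{prop:main}
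For every $K\ge2$, every $L,\sigma>0$ and every $\theta\in\R^n$,
\[
\|\cM(\theta)-\theta^*\|\le\frac2\pi\,\|\theta-\theta^*\|.
\]
Hence, from any $\hat\theta_0$ and for all $t\ge0$,
\[
\|\hat\theta_t-\theta^*\|\le(2/\pi)^t\,\|\hat\theta_0-\theta^*\|,\qquad
\rho(\hat\theta_{t+1})\le\rho(\hat\theta_t)^{2/\pi}.
\]
For $K\ge4$ the same statements hold with $5/8$ in place of $2/\pi$.
\end{prop}

\paragraph{Interpretation.}
There is no warm-up phase and no spurious fixed point. An imbalance ratio $\rho_0\ge3$ is reduced to
$1+\varepsilon$, for $0<\varepsilon\le1/2$, in $O(\log\log\rho_0+\log(1/\varepsilon))$ rounds. The
implied constant is absolute, however many classes there are and however much they overlap.

\medskip
To describe the exact rates, put $b=L/(\sqrt2\sigma)$, $M_K=\E\max_{k\le K}Z_k$, and
\[
\beta_K(b)=b+\frac K{K-1}\,\E\Big(\max_{2\le k\le K}Z_k-Z_1-b\Big)_+ .
\]

\begin{prop}\label{prop:sharp}
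(a) As $\|\theta-\theta^*\|\downarrow0$,
\[
\frac{\|\cM(\theta)-\theta^*\|}{\|\theta-\theta^*\|}\longrightarrow
C_K(b):=\frac{\beta_K(b)^2-b^2}{K}.
\]
The function $C_K$ is positive and nonincreasing, and
\[
\lim_{b\downarrow0}C_K(b)=\frac{KM_K^2}{(K-1)^2}\le\frac{2K\log K}{(K-1)^2}.
\]
For $K=2$ this limit equals $2/\pi$.

(b) For every $K$ and $b$ there is a ray along which the same ratio tends to $1/2$ as
$\|\theta-\theta^*\|\to\infty$.
\end{prop}

\paragraph{Interpretation.}
By (a), the universal constant $2/\pi$ cannot be lowered. By (b), the best global factor lies in
$[1/2,2/\pi]$ for every individual choice of $K$ and $b$. The recursion thus has two phases. Far
from balance it removes a constant fraction of the error per round. Near balance it leaves only a
fraction $O(\log K/K)$.

\subsection{Progressive Schedules and Finite Samples}
If the pseudo-classes are sampled by PBS with parameter $\alpha_t\in[0,1]$, the mean of the sample
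is
\begin{equation}\label{eq:pbs}
\hat\theta_{t+1}=\alpha_t\,\E_{P_{\hat\theta_t}}X+(1-\alpha_t)\,\cM(\hat\theta_t).
\end{equation}

\begin{prop}\label{prop:stable}
(a) Under Eq.~\ref{eq:pbs},
$\|\hat\theta_{t+1}-\theta^*\|\le\frac2\pi(1-\alpha_t)\|\hat\theta_t-\theta^*\|+\alpha_tL/2$.
In particular, $\|\hat\theta_t-\theta^*\|\to0$ from every start whenever $\alpha_t\to0$.

(b) Suppose instead that $\hat\theta_{t+1}$ is the average of $N$ fresh independent points, with
$N/K$ drawn from each pseudo-class of $P_{\hat\theta_t}$. There is an absolute constant $c$ such that,
for $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\|\hat\theta_t-\theta^*\|\le(2/\pi)^t\|\hat\theta_0-\theta^*\|
+c\,\sigma\sqrt{\frac{\log K\,\log(KT/\delta)}{N}}\qquad\text{for all }t\le T.
\]
\end{prop}

Here $N$ counts the points kept in the balanced sample. The number of raw points needed to collect
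them does depend on the imbalance.

\section{Case Study: Ten Classes and Eight Rounds}
The imbalance study of \citet{zeng2023} has ten classes and eight rounds of pseudo-labeling.
Consider Eq.~\ref{eq:rec} with these sizes and $\rho_0=200$. Then $\log\rho_0\approx5.3$, so the
earlier guarantee would not apply even with two classes. Since $(2/\pi)^8<0.027$,
Proposition~\ref{prop:main} gives an imbalance ratio below $1.16$ after eight rounds, for every
separation and every shape of the class distribution. From $\rho_0=10^6$ it gives a ratio below
$1.46$. Since $M_{10}\approx1.539$, the asymptotic factor is below $0.3$ by
Proposition~\ref{prop:sharp}. These numbers are consequences of the propositions, not experiments.

\section{Conclusion}
We have shown that the balanced sampling recursion converges globally at rate $2/\pi$ for any
number of equidistant Gaussian classes, that this universal constant is optimal, and that the
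asymptotic rate is $O(\log K/K)$. Some condition on the means is needed. If three means form a
non-equilateral triangle, the balanced Bayes boundaries meet at its circumcenter, whereas the
average of their pseudo-class means tends to its centroid as $\sigma\to0$. Correcting the update for
such configurations, and learning the directions of the boundaries together with their position,
are natural next steps.

\appendix
\section{Theoretical Analysis}\label{app:theory}
This appendix puts the recursion in a normal form and states the three lemmas behind
Proposition~\ref{prop:main}.

\paragraph{Normal Form.}
Rescale so that $\sigma=1$. The component of $X-\theta^*$ orthogonal to all $\mu_k-\theta^*$ is
centered, independent of the rest, and ignored by $f_\theta$. We may therefore add or delete such
components, and take $n=K$ and $\mu_k=be_k$. Put $v=-\theta$, $v'=-\cM(\theta)$ and $U=X+v$. The
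pseudo-label is the index of the largest coordinate of $U$, and $p_k\propto e^{bv_k}$. Since
$e^{bv_k}\phi(u_k-v_k-b)=e^{-b^2/2}e^{bu_k}\phi(u_k-v_k)$, the density of $U$ is proportional to
\begin{equation}\label{eq:density}
\prod_{l=1}^K\phi(u_l-v_l)\cdot\sum_{l=1}^Ke^{bu_l}.
\end{equation}
Let $\cC_k=\{u:u_k=\max_lu_l\}$. Conditioning on $\cC_k$ means conditioning on $U\in\cC_k$. Then
\begin{equation}\label{eq:v}
v'=v-\frac1K\sum_k\E[U\mid\cC_k],\qquad
\sqrt2\,\|\theta-\theta^*\|=\osc(v):=\max_lv_l-\min_lv_l .
\end{equation}
Fix $i\ne j$ with $v_i\ge v_j$, and put
\[
\Delta=v_i-v_j,\qquad v_{\min}=\min_lv_l,\qquad D=U_i-U_j .
\]
Splitting the sum in Eq.~\ref{eq:v} gives
\begin{equation}\label{eq:split}
K(v_i'-v_j')=\sum_{k\ne i,j}A_k+2\Delta-S,
\end{equation}
where $A_k=\Delta-\E[D\mid\cC_k]$ and $S=\E[D\mid\cC_i]+\E[D\mid\cC_j]$.

\paragraph{Gaussian Tools.}
Define
\[
W(z)=\frac{\Phi(z)}{\phi(z)}=\int_0^\infty e^{zu-u^2/2}\,du,\qquad
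h(z)=(\log W)'(z)=z+\frac{\phi(z)}{\Phi(z)},\qquad V=h'.
\]
The density $\nu_z(u)=e^{zu-u^2/2}/W(z)$ on $(0,\infty)$ has mean $h(z)$ and variance $V(z)$, and $h$
maps $\R$ onto $(0,\infty)$. We use two published results.

\begin{fact}[\citealp{sampford1953}]\label{fact:sampford}
On $\R$, we have $0<V<1$ and $V$ is increasing. In particular $h$ is increasing and convex.
\end{fact}

\begin{fact}[\citealp{harge2004}]\label{fact:harge}
Let $U$ be a Gaussian vector with identity covariance, conditioned on a convex set of positive
probability. For every unit vector $e$ and every convex $q:\R\to\R$,
$\E\,q(\langle e,U-\E U\rangle)\le\E\,q(Z)$.
\end{fact}

We also use Chebyshev's association inequality: two nondecreasing functions of one real random
variable have nonnegative covariance.

\paragraph{Comparison Functions.}
For a real number $t\ge0$ define
\begin{gather*}
w(t)=e^{-t^2/4}\,\Phi(t/\sqrt6),\qquad J(t)=w(t)-\Phi(-2t/\sqrt6),\qquad
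P(t)=\int_t^\infty w(s)\,ds,\\
g(t)=\sqrt2\,h(t/\sqrt2),\qquad z(t)=h^{-1}(g(t)),\\
A(t)=J(t)/P(t),\qquad B(t)=h(z(t))-h(z(t)-t).
\end{gather*}
None of these depends on $K$ or $b$.

\begin{lemma}\label{lem:other}
For $k\ne i,j$, we have $-\Delta/2\le A_k\le A(v_i-v_{\min})$.
\end{lemma}

\begin{lemma}\label{lem:own}
We have $B(\Delta)\le S\le(3+K/8)\Delta$. If $K=2$, then also $S\ge2(1-2/\pi)\Delta$.
\end{lemma}

\begin{lemma}\label{lem:scalar}
On $[0,\infty)$, the function $2t-B(t)$ is increasing, $A(t)\le5t/9$, and $B(t)-A(t)\ge0.094\,t$.
\end{lemma}

\section{Mathematics Proof}\label{app:proof}
\subsection{Proof of Fact~\ref{fact:model}}
Translate and rescale so that $\theta^*=0$ and $\sigma=1$. All $\mu_k$ then have the same length, so
the Bayes classifier maximizes $\langle\mu_k,x\rangle+\log p_k$. For $p=p(\theta)$ this is $f_\theta$.
The means are affinely independent and sum to zero, so $(\langle\mu_k,\theta\rangle)_k$ ranges over
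all vectors with sum zero. This proves (a).

Under $P_\theta$, the density of $X-\theta$ at $u$ is proportional to
\[
\sum_ke^{-\langle\mu_k,\theta\rangle}e^{-|u+\theta-\mu_k|^2/2}\ \propto\
e^{-\langle\theta,u\rangle}\,e^{-|u|^2/2}\sum_ke^{\langle\mu_k,u\rangle}.
\]
Changing $\theta_0$ to $\theta$ multiplies this by $e^{\langle\theta_0-\theta,u\rangle}$, and the
pseudo-label depends only on $u$. This proves (b). \qed

\subsection{Proof of Proposition~\ref{prop:main}}
We assume the three lemmas, which are proved next. By Eq.~\ref{eq:split} and
Lemmas~\ref{lem:other} and~\ref{lem:own},
\[
K(v_i'-v_j')\ge-\tfrac12(K-2)\Delta+2\Delta-(3+K/8)\Delta=-\tfrac58K\Delta ,
\]
and $5/8<2/\pi$. It remains to bound $v_i'-v_j'$ from above.

If $K=2$, Lemma~\ref{lem:own} gives $v_i'-v_j'=\Delta-S/2\le\frac2\pi\Delta$.

If $K\ge3$, put $t=v_i-v_{\min}$, so that $\Delta\le t\le\osc(v)$. The three lemmas give
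\[
K(v_i'-v_j')\le(K-3)A(t)+\big[A(t)+2t-B(t)\big]\le\Big(\tfrac59(K-3)+1.906\Big)t .
\]
Since $5/9<2/\pi$ and $1.906<6/\pi=1.9098\ldots$, the right side is at most $\frac2\pi Kt$. For
$K\ge4$ it is at most $\frac58Kt$.

The pair $\{i,j\}$ was arbitrary, so $\osc(v')\le\frac2\pi\osc(v)$, with $5/8$ in place of $2/\pi$ when
$K\ge4$. The proposition follows from Eqs.~\ref{eq:norm} and~\ref{eq:v}. \qed

\subsection{Proof of Lemma~\ref{lem:other}}
Let $\psi(d)=d\tanh(\Delta d/2)$, which is even and nondecreasing in $|d|$. If the density of $D$ is
$e^{\Delta d/2}$ times an even function, then
\begin{equation}\label{eq:psi}
\E\big[D\,\big|\,|D|\big]=\psi(D).
\end{equation}
Every law of $D$ in Steps 1 and 4 has this form.

\paragraph{Step 1: reduction to three coordinates.}
Let $R$ be the law $\cN((v_i,v_j,v_{\min}),I_3)$ of a vector $(u_i,u_j,u_k)$, conditioned on
$u_k\ge\max(u_i,u_j)$. Integrate the other coordinates out of Eq.~\ref{eq:density}. Given $\cC_k$,
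the law of $(U_i,U_j,U_k)$ has density with respect to $R$ proportional to
\[
\omega=e^{(v_k-v_{\min})u_k}\Big[\big(e^{bu_i}+e^{bu_j}+e^{bu_k}\big)G_0(u_k)+G_1(u_k)\Big].
\]
Here, with $l$ running over the coordinates that were integrated out,
\begin{equation}\label{eq:G}
G_0(x)=\prod_l\Phi(x-v_l),\qquad
G_1(x)=\E\Big[\sum_le^{b(v_l+Z_l)}\,;\ \max_l(v_l+Z_l)\le x\Big].
\end{equation}
Both are nonnegative and nondecreasing. If there are no such coordinates, $G_0=1$ and $G_1=0$.

Use the coordinates $\bar u=(u_i+u_j+u_k)/3$, $d=u_i-u_j$ and $r=u_k-(u_i+u_j)/2$. They are independent
before conditioning, and the conditioning event is $r\ge|d|/2$. We have $u_k=\bar u+2r/3$ and
\[
e^{bu_i}+e^{bu_j}+e^{bu_k}=e^{b\bar u}\big(2e^{-br/3}\cosh(bd/2)+e^{2br/3}\big).
\]
The $r$-derivative of this sum is $\frac b3(2e^{bu_k}-e^{bu_i}-e^{bu_j})\ge0$. So on the region
$r\ge|d|/2$, the weight $\omega$ is even in $d$ and nondecreasing in both $|d|$ and $r$.

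Under $R$ and given $d$, the variable $r$ is a fixed Gaussian conditioned to exceed $|d|/2$. It is
therefore stochastically increasing in $|d|$, and $\bar u$ is independent of $(d,r)$. Hence
$\E_R[\omega\mid d]$ is even and nondecreasing in $|d|$. Association and Eq.~\ref{eq:psi} give
$\E[D\mid\cC_k]\ge\E_RD$. In other words, $A_k\le a(v_i,v_j,v_{\min})$, where
\[
a(x_1,x_2,x_3)=x_1-x_2-\E\big[Y_1-Y_2\mid Y_3\ge\max(Y_1,Y_2)\big],\qquad Y_l=x_l+Z_l .
\]

\paragraph{Step 2: reduction to one parameter.}
The conditioned law is an exponential family in $x$. Taking moments under it,
\[
\partial a/\partial x_2=-1+\Var(Y_2)-\Cov(Y_1,Y_2).
\]
Fact~\ref{fact:harge} gives $\Var(Y_2)\le1$. Given $Y_3$, the variables $Y_1$ and $Y_2$ are independent
with means increasing in $Y_3$, so $\Cov(Y_1,Y_2)\ge0$. Thus $a$ is nonincreasing in $x_2$. It is also
invariant under a common shift of its arguments. Therefore $A_k\le a(t,0,0)$ with $t=v_i-v_{\min}$.

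\paragraph{Step 3: evaluation.}
Let $E_t=\{Z_3\ge\max(Z_1+t,Z_2)\}$, so that $a(t,0,0)=\E[Z_2-Z_1\mid E_t]$. Condition on $Z_3=x$ and
use $\E\,\Phi(\mu+Z/\sqrt2)=\Phi(2\mu/\sqrt6)$. This gives
\begin{align*}
-\E[Z_1;E_t]=-\frac{d}{dt}\Pr(E_t)&=\int\phi(x)\phi(x-t)\Phi(x)\,dx=\frac{w(t)}{2\sqrt\pi},\\
-\E[Z_2;E_t]&=\int\phi(x)^2\,\Phi(x-t)\,dx=\frac{\Phi(-2t/\sqrt6)}{2\sqrt\pi}.
\end{align*}
So $\Pr(E_t)=P(t)/(2\sqrt\pi)$ and $a(t,0,0)=A(t)$. This proves the upper bound.

\paragraph{Step 4: the lower bound.}
Condition on $\cC_k$, on $s=(U_i+U_j)/2$, and on all $U_l$ with $l\ne i,j$. Put $r=U_k-s$. The
conditional density of $D$ is proportional to
\[
e^{-(d-\Delta)^2/4}H(d)\,\mathbf 1\{|d|\le2r\},\qquad H(d)=c+2\cosh(bd/2),
\]
where $c=\sum_{l\ne i,j}e^{b(U_l-s)}\ge e^{br}$. On the support,
$H(0)\le H(d)\le2c+1\le2H(0)$.

Write the conditional mean of $D$ as $\Delta+\epsilon$. It suffices to show $\epsilon\le\Delta/2$, so
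assume $\epsilon>0$. Let $D_0\sim\cN(\Delta,2)$ and $\eta=\psi(D_0)-\Delta-\epsilon$. By
Eq.~\ref{eq:psi}, $\E\eta=-\epsilon$ and
\[
0=\E\Big[\frac{H(D_0)}{H(0)}\,\eta\ \Big|\ |D_0|\le2r\Big]
\le\E\big[\eta+\eta_+\ \big|\ |D_0|\le2r\big]\le\E[\eta+\eta_+].
\]
The last step holds because $\eta+\eta_+$ is nondecreasing in $|D_0|$. Since
$\eta+\eta_+=\frac32\eta+\frac12|\eta|$, we get
$3\epsilon\le\E|\eta|\le(\Var\psi(D_0)+\epsilon^2)^{1/2}$. That is, $8\epsilon^2\le\Var\psi(D_0)$.

By Eq.~\ref{eq:psi} and Gaussian integration by parts,
\[
\Var\psi(D_0)=\E[(D_0-\Delta)\psi(D_0)]=2\,\E\psi'(D_0).
\]
The function $d\mapsto\Delta d-\psi'(d)$ is odd, and it is nonnegative for $d\ge0$. Its expectation
under $\cN(\Delta,2)$ is therefore nonnegative, so $\E\psi'(D_0)\le\Delta^2$. Hence
$8\epsilon^2\le2\Delta^2$, as required. \qed

\subsection{Proof of Lemma~\ref{lem:own}}
Let $\bar v=(v_i+v_j)/2$. Replace $(v_i,v_j)$ by $(\bar v+\tau,\bar v-\tau)$, and let $m(\tau)$ be the
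resulting value of $\E[D\mid\cC_i]$. The conditional density of $D$ is proportional to
$e^{\tau d}p(d)$ on $(0,\infty)$, where
\[
p(d)=\int\phi(x-\bar v)\,\phi(x-d-\bar v)\Big[\big(e^{bx}+e^{b(x-d)}\big)G_0(x)+G_1(x)\Big]dx .
\]
Here $G_0$ and $G_1$ are as in Eq.~\ref{eq:G}, with $l\ne i,j$. Thus $m'(\tau)$ is the conditional
variance of $D$. Exchanging $i$ and $j$ shows that
\begin{equation}\label{eq:S}
S=m(\Delta/2)-m(-\Delta/2)=\int_{-\Delta/2}^{\Delta/2}m'(\tau)\,d\tau .
\end{equation}

\paragraph{Step 1: $S\ge B(\Delta)$.}
The substitution $x=s+d/2$ shows that $e^{d^2/4}p(d)$ is proportional to
\[
\int e^{-(s-\bar v)^2}\big[2e^{bs}\cosh(bd/2)\,G_0(s+d/2)+G_1(s+d/2)\big]ds,
\]
which is nondecreasing for $d\ge0$. By association, $m(\Delta/2)$ is at least the mean of
$\cN(\Delta,2)$ conditioned to be positive. That is,
\begin{equation}\label{eq:mean}
m(\Delta/2)\ge g(\Delta).
\end{equation}

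Next, $e^{d^2/2}\phi(x-d-\bar v)=\phi(x-\bar v)e^{d(x-\bar v)}$. So $e^{d^2/2}p(d)$ is a positive mixture of
exponentials in $d$, and is log-convex. Fix $\tau$, let $f$ be the conditional density of $D$, and
put $\zeta=\zeta(\tau)=h^{-1}(m(\tau))$. The densities $f$ and $\nu_\zeta$ have the same mean. Their
ratio $f/\nu_\zeta$ is log-convex, so $\{f\le\nu_\zeta\}$ is an interval, with endpoints
$0\le d_1\le d_2\le\infty$.

We apply the classical crossing argument \citep{karlin1963}. If $d_2=\infty$, then
$(d-d_1)(f-\nu_\zeta)$ is nonpositive with integral zero, so $f=\nu_\zeta$. Otherwise
$(d-d_1)(d-d_2)(f-\nu_\zeta)\ge0$, and integrating compares the second moments. In both cases
$m'(\tau)\ge V(\zeta)$, which means $\zeta'(\tau)\ge1$.

Put $\zeta_+=\zeta(\Delta/2)$. Then $\zeta(-\Delta/2)\le\zeta_+-\Delta$, and $\zeta_+\ge z(\Delta)$ by
Eq.~\ref{eq:mean}. Since $h$ is increasing and convex,
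\[
S\ge h(\zeta_+)-h(\zeta_+-\Delta)\ge B(\Delta).
\]

\paragraph{Step 2: $S\le(3+K/8)\Delta$.}
By Eq.~\ref{eq:S}, it suffices to prove $\Var(D\mid\cC_i)\le3+K/8$ for every $v$. Let $R$ now be
$\cN(v+be_i,I)$ conditioned on $\cC_i$. By Eq.~\ref{eq:density}, the law of $U$ given $\cC_i$ has
density with respect to $R$ proportional to
\begin{equation}\label{eq:omega}
\omega(u)=1+\sum_{l\ne i}e^{-b(u_i-u_l)}\in[1,K].
\end{equation}
Its conditional mean given $D=d$ is
\[
\bar\omega(d)=1+e^{-bd}+\sum_{l\ne i,j}\E_R\Big[\frac{W(U_i-v_l-b)}{W(U_i-v_l)}\ \Big|\ D=d\Big].
\]
Each ratio is decreasing in $U_i$, because $(\log W)'=h$ is increasing. Under $R$, the density of
$(U_i,D)$ at $(x,d)$ is $e^{xd}$ times a function of $x$ times a function of $d$. So $U_i$ is
stochastically increasing in $d$, and $\bar\omega$ is nonincreasing.

Put $\xi=(\E_RD-D)/\sqrt2$ and $q(x)=(x-1/\sqrt2)^2-3/2$. The roots of $q$ are
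$x_\pm=(1\pm\sqrt3)/\sqrt2$. Both $q$ and $\tilde q(x)=q(x)\mathbf 1\{x>x_+\}$ are convex.
Fact~\ref{fact:harge} gives $\E_Rq(\xi)\le\E q(Z)=0$ and
\[
\E_R\tilde q(\xi)\le\E\tilde q(Z)\le\phi(x_+)\int_0^\infty(s^2+\sqrt6\,s)e^{-x_+s}ds
=\phi(x_+)\Big(\frac2{x_+^3}+\frac{\sqrt6}{x_+^2}\Big)<0.062\cdot0.94<\frac1{16}.
\]
The function $q(x)\mathbf 1\{x>s\}$ is at most $q(x)$ if $s<x_-$, and at most $\tilde q(x)$ if
$s\ge x_-$. Hence $\E_R[q(\xi);\xi>s]\le1/16$ for every $s$.

As a function of $\xi$, the weight $\bar\omega$ is nondecreasing with values in $[1,K]$. It is thus a
positive constant plus a positive mixture of indicators $\mathbf 1\{\xi>s\}$ of total mass at most
$K-1$. So $\E_R[\bar\omega\,q(\xi)]\le(K-1)/16$. Since $\E_R\bar\omega\ge1$,
\[
\Var(D\mid\cC_i)\le2\,\E\big[(\xi-1/\sqrt2)^2\mid\cC_i\big]
=3+2\,\frac{\E_R[\bar\omega\,q(\xi)]}{\E_R\bar\omega}\le3+\frac{K-1}8 .
\]

\paragraph{Step 3: the case $K=2$.}
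We first show that
\begin{equation}\label{eq:VV}
V(x)+V(-x)\ge2(1-2/\pi)\qquad\text{for all }x\in\R.
\end{equation}
As in \citet{polya1949}, polar coordinates give
\[
4\Phi(x)\Phi(-x)=\Pr\big(\max(|Z_1|,|Z_2|)>|x|\big)=\E\,e^{-x^2\Lambda/2},
\]
where $\Lambda=\sec^2\varphi$ and $\varphi$ is uniform on $[0,\pi/4]$. Note that $\E\Lambda=4/\pi$. Let
$\E_x$ and $\Var_x$ refer to the law of $\Lambda$ reweighted by $e^{-x^2\Lambda/2}$. This weight is
nonincreasing in $\Lambda$, so $\E_x\Lambda\le4/\pi$. Therefore
\[
V(x)+V(-x)=2+\frac{d^2}{dx^2}\log\big(\Phi(x)\Phi(-x)\big)
=2-\E_x\Lambda+x^2\Var_x\Lambda\ge2-\frac4\pi .
\]

For $K=2$ we have $p(d)\propto e^{-d^2/4}\cosh(bd/2)$. Put $s=\sqrt2\tau$ and $a=b/\sqrt2$. The law of
$D/\sqrt2$ is a mixture of $\nu_{s+a}$ and $\nu_{s-a}$, with weights proportional to $W(s+a)$ and
$W(s-a)$. The first component has the larger weight and, by Fact~\ref{fact:sampford}, the larger
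variance. The law of total variance then gives $m'(\tau)\ge V(s+a)+V(s-a)$. By Eq.~\ref{eq:VV},
$m'(\tau)+m'(-\tau)\ge4(1-2/\pi)$. Integrating over $0\le\tau\le\Delta/2$ finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:scalar}}
Since $A(0)=B(0)=0$, we consider $t>0$. We use monotonicity to reduce the lemma to the finitely
many values in Table~\ref{tab}.

\begin{table}[ht]
\centering\small
\caption{Values used in Lemma~\ref{lem:scalar}. The numbers $t_r,c_r,z_r,s_r$ are exact. We put
$\ell_r=z_r-t_r$ for $1\le r\le5$ and $\ell_6=0$. The other entries are closed expressions in $\exp$
and $\Phi$. They are accurate to within $10^{-4}$, except $\kappa$, which is accurate to within
$10^{-2}$.}
\label{tab}
\medskip
\begin{tabular}{cc|cccc|ccccc}
\toprule
$r$&$t_r$&$\kappa(t_r)$&$J(t_r)$&$\underline P(t_r)$&$c_r$&$g(t_r)$&$z_r$&$h(z_r)$&$h(\ell_r)$&$s_r$\\
\midrule
0&0  &    &      &      &     &1.1284&0.72&1.1228&      &     \\
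1&0.3&0.31&0.1333&1.0255&0.435&1.2446&0.92&1.2382&1.0695&0.530\\
2&0.6&0.36&0.2333&0.8625&0.452&1.3762&1.13&1.3720&1.0239&0.548\\
3&0.9&0.40&0.2942&0.7011&0.468&1.5246&1.34&1.5187&0.9805&0.566\\
4&1.3&0.44&0.3160&0.5026&0.485&1.7504&1.64&1.7495&0.9348&0.582\\
5&2  &0.49&0.2405&0.2375&0.508&2.2253&2.18&2.2176&0.8669&0.603\\
6&$\infty$&&     &      &$5/9$&      &    &      &0.7979&0.650\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Step 1: a differential identity for $A$.}
Put $y=t/\sqrt6$. Direct computation gives
\[
w=\phi(2y)W(y),\qquad J=\phi(2y)\big(W(y)-W(-2y)\big),\qquad tJ'=-\tfrac12t^2w+3y\,\phi(2y).
\]
For a constant $c$ let $F_c(t)=cP(t)-J(t)/t$. Then $A(t)\le ct$ if and only if $F_c(t)\ge0$. The
identities above give
\begin{equation}\label{eq:F}
F_c'(t)=w(t)\big(\kappa(t)-c\big),\qquad\kappa(t)=\frac12-\frac{\chi(y)}{6W(y)},\qquad
\chi(y)=\frac{3y+W(-2y)-W(y)}{y^2}.
\end{equation}
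Since $W'(0)=1$, Taylor's formula gives
\[
\chi(y)=\int_0^1(1-s)\big[4W''(-2sy)-W''(sy)\big]ds .
\]
All derivatives of $W$ are positive, so $\chi$ is decreasing. At $y_0=2/\sqrt6$ we have
$3y_0+W(-2y_0)>2.93$ and $W(y_0)<2.78$, so $\chi>0$ on $(0,y_0]$. Hence $\kappa$ is increasing and less
than $1/2$ on $(0,2]$.

The function $3y+W(-2y)$ is increasing for $y\ge0$, because $W'(-2y)\le1$. Also
$W(y)\le\sqrt{2\pi}\,e^{y^2/2}$, and $(1-s/3)e^{s/2}$ is largest at $s=1$. So for $y\ge y_0$,
\[
(1-y^2/3)\,W(y)\le\tfrac23\sqrt{2\pi e}<2.76<3y+W(-2y).
\]
This says that $\chi(y)>-W(y)/3$, that is, $\kappa<5/9$. Thus $\kappa<5/9$ on all of $(0,\infty)$.

\paragraph{Step 2: upper bounds for $A$.}
By Eq.~\ref{eq:F}, $F_{5/9}$ is decreasing, and it tends to zero at infinity. Hence $A(t)\le5t/9$ for
all $t$.

For $t\le2$ we need a finer bound. We have
\[
P(t)=\sqrt\pi\,\Phi(-t/\sqrt2)+\frac1{\sqrt\pi}\int_0^{\pi/6}e^{-t^2\sec^2\varphi/4}\,d\varphi .
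\]
This is an instance of the formulas of \citet{owen1956}. To check it, note that both sides vanish at
infinity, and that the substitution $x=t\tan\varphi/\sqrt2$ shows that the right side has derivative
$-w(t)$. Jensen's inequality now gives
\[
P(t)\ge\underline P(t):=\sqrt\pi\Big[\Phi(-t/\sqrt2)+\tfrac16e^{-\sqrt3\,t^2/(2\pi)}\Big].
\]
For $1\le r\le5$, Table~\ref{tab} shows that $\kappa(t_r)<c_r$ and $J(t_r)<c_rt_r\underline P(t_r)$. So
$F_{c_r}$ is decreasing on $(0,t_r]$ and positive at $t_r$. Together with the bound $5t/9$, this
proves
\begin{equation}\label{eq:Aup}
A(t)\le c_rt\qquad\text{for }t_{r-1}<t\le t_r,\quad1\le r\le6 .
\end{equation}

\paragraph{Step 3: lower bounds for $B$.}
The function $\phi/\Phi$ is positive and decreasing, so $g(t)\ge h(t)$ and hence $z(t)\ge t$. By
Fact~\ref{fact:sampford},
\[
z'(t)=\frac{V(t/\sqrt2)}{V(z(t))}\in(0,1].
\]
Thus $z(t)$ is increasing, and $z(t)-t$ is nonincreasing and nonnegative. Moreover
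$B'=V(z)z'+V(z-t)(1-z')\le1$, so $2t-B(t)$ is increasing.

Table~\ref{tab} shows that $h(z_r)<g(t_r)$, so $z(t_r)>z_r$ for $0\le r\le5$. For $t_{r-1}<t\le t_r$ we
therefore have $z(t)\ge z_{r-1}$ and $z(t)-t\ge\ell_r$. The slope of a chord of the convex function $h$
is nondecreasing in both endpoints. Using the table once more,
\begin{equation}\label{eq:Blow}
\frac{B(t)}t\ge\frac{h(z_{r-1})-h(\ell_r)}{z_{r-1}-\ell_r}\ge s_r
\qquad\text{for }t_{r-1}<t\le t_r,\quad1\le r\le6 .
\end{equation}
Finally, $s_r-c_r\ge0.094$ in every row, so Eqs.~\ref{eq:Aup} and~\ref{eq:Blow} give
$B(t)-A(t)\ge0.094\,t$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}
\paragraph{Part (a).}
Let $\Pi$ be the orthogonal projection onto the vectors with sum zero. The map $v\mapsto\Pi v'$
depends only on $\Pi v$ and vanishes at $v=0$. By Eq.~\ref{eq:density}, the law of $U$ given $\cC_k$
is an exponential family in $v$. On the range of $\Pi$, the Jacobian at $0$ is therefore
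\[
\Pi-\frac1K\sum_k\Cov(\Pi X\mid\cC_k).
\]
This matrix commutes with all permutations, so it equals $C\,\Pi$ for a scalar $C$.

At $v=0$ each $\cC_k$ has probability $1/K$, and by symmetry $\E[\Pi X\mid\cC_k]=\beta\,\Pi e_k$ for a
scalar $\beta$. Comparing $k$-th coordinates gives
\[
\beta\,\frac{K-1}K=\E\max_lX_l-\frac bK=b+\E(\xi-b)_+-\frac bK,\qquad\xi=\max_{2\le l\le K}Z_l-Z_1 .
\]
So $\beta=\beta_K(b)>b$. Since $\E|\Pi X|^2=(K-1)(1+b^2/K)$, taking the trace of the Jacobian gives
\[
(K-1)C=(K-1)-(K-1)\Big(1+\frac{b^2}K\Big)+\beta^2\,\frac{K-1}K .
\]
Thus $C=C_K(b)>0$, which proves the stated limit.

Let $\eta$ have the law of $\xi$ given $\xi>0$. Since $\Pr(\xi>0)=(K-1)/K$, we have
$\beta=b+\E(\eta-b)_+$. The density of $\xi$ is the convolution of the log-concave densities
$(K-1)\phi\Phi^{K-2}$ and $\phi$. So $\eta$ is log-concave, and its hazard rate $\lambda$ is
nondecreasing. Put $F(b)=\Pr(\eta\le b)$ and $r(b)=\E[\eta-b\mid\eta>b]$. Then
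$F(b)\le\int_0^b\lambda\le b\lambda(b)$ and $r(b)\le1/\lambda(b)$. From $\beta=b+(1-F)r$ and $\beta'=F$ we
obtain
\[
\tfrac K2\,C_K'(b)=\beta\beta'-b=(1-F)(Fr-b)\le0 .
\]
Finally, $\beta_K(0)=KM_K/(K-1)$, $M_K\le\sqrt{2\log K}$, and $M_2=1/\sqrt\pi$.

\paragraph{Part (b).}
Take $v=se_1$ and let $s\to\infty$. Given $Y=l$ and pseudo-label $k$, the vector $X/s$ has density
proportional to $\exp(-s^2|x|^2/2+sbx_l)$ on the set $\cC_k-e_1$. This set is closed and convex, with
nonempty interior. By Laplace's method the mean tends to its point of least norm, for each $l$. That
point is $(e_k-e_1)/2$, also when $k=1$. Hence
\[
\frac{v'}s\longrightarrow-\frac1K\sum_k\frac{e_k-e_1}2=\frac12\,\Pi e_1,
\]
and $\osc(v')/\osc(v)\to1/2$. \qed

\subsection{Proof of Proposition~\ref{prop:stable}}
For (a), we have $\|\E_{P_\theta}X-\theta^*\|=\frac L2\max_{i,j}|p_i(\theta)-p_j(\theta)|\le L/2$. Apply
the triangle inequality and Proposition~\ref{prop:main}.

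For (b), take $\sigma=1$, and fix a unit vector $e$ and a pseudo-class $i$. Let $R$ be as in
Eq.~\ref{eq:omega}, and put $\xi=\langle e,U-\E_RU\rangle$. Fact~\ref{fact:harge} gives
$\E_Re^{\xi^2/4}\le\sqrt2$, so $\E[e^{\xi^2/4}\mid\cC_i]\le\sqrt2K$. With $\gamma=\log_2(\sqrt2K)\ge1$,
Jensen's inequality gives $\E[e^{\xi^2/(4\gamma)}\mid\cC_i]\le2$. So within each pseudo-class the
centered variable $\langle e,X\rangle$ has sub-Gaussian norm $O(\sqrt{\log K})$, uniformly in $\theta$
and $b$.

An average of $N$ independent centered variables of sub-Gaussian norm at most $M$ exceeds $x$ in
absolute value with probability at most $2\exp(-c_0Nx^2/M^2)$, where $c_0>0$ is absolute
\citep[Section~2.6]{vershynin2018}. Apply this conditionally on $\hat\theta_t$, and take a union
bound over the directions $(\mu_i-\mu_j)/L$ and the $T$ rounds. With probability at least $1-\delta$,
\[
\|\hat\theta_{t+1}-\cM(\hat\theta_t)\|=O\Big(\sqrt{\log K\,\log(KT/\delta)/N}\Big)\qquad\text{for all }t<T .
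\]
Proposition~\ref{prop:main} and a geometric series complete the proof. \qed

\section{More Discussions on Pseudo-Labeling and Gaussian Mixtures}\label{app:related}
\noindent\textbf{Pseudo-Labeling under Imbalance.}
\citet{yang2020} studied the midpoint of two pseudo-class means for a single round, in a model where
the accuracies of the pseudo-labels are given. \citet{zeng2023} iterated this estimator and tied the
class frequencies to the current boundary. The binary recursion and the constant $2/\pi$ are theirs.
With $x=L/(2\sigma)$, their linearized factor is
$4(\phi(x)+x\Phi(x))(\phi(x)-x\Phi(-x))$, which is the case $K=2$ of
Proposition~\ref{prop:sharp}(a). The global inequality, already for $K=2$, and the statements for
$K\ge3$ are new to our knowledge. \citet{takahashi2022} analyzed a different self-training procedure
for two Gaussian classes in high dimension, and found that the bias term is hard to learn under
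imbalance.

\medskip
\noindent\textbf{Iterative Algorithms for Gaussian Mixtures.}
\citet{lu2016} proved guarantees for Lloyd's algorithm under conditions on the separation and the
initialization. Global results for EM with two components, including unequal weights, appear in
\citet{xu2016,xu2018} and \citet{weinberger2021}. \citet{balanov2026} proved that population EM with
free weights converges for any number of Gaussian components on the line, from every start with
positive weights and distinct means. Their theorem gives no rate. These algorithms also estimate the
component means, which Eq.~\ref{eq:rec} does not, so those results and ours do not imply each other.

\end{document}
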